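\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumitem,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb R}\def\Om{\Omega}\def\E{\mathcal E}\def\G{\mathcal G}
\def\A{\mathcal A}\def\ud{u_{\mathrm{des}}}\def\wk{\rightharpoonup}
\def\ep{\varepsilon}\def\supp{\operatorname{supp}}\def\sgn{\operatorname{sgn}}

\title[Sharp existence criteria]{Sharp Existence Criteria for Nonlocal Optimal Control Problems with the Nonlinearity as Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study optimal control of a semilinear nonlocal Dirichlet problem on a bounded set, where the control is the nonlinearity itself. When the state is tracked in the energy norm, every feasible problem has a solution if and only if the L\'evy kernel is not integrable. The controls need only form a weakly closed family that is locally bounded and equicontinuous in the state variable. No growth, sign or spatial regularity condition is imposed, and states are understood in a renormalized sense that agrees with the weak one under the usual hypotheses. This repairs and extends a theorem of Siktar.

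For tracking in $L^p$, $1<p<\infty$, with a kernel bounded below by the fractional kernel of order $s<n/2$ and controls of subcritical growth $|t|^{q-1}$, we prove existence when $p>\frac{n(q-2)}{2s}$ or $p=\frac{n(q-2)}{2s}>\frac n{n-2s}$. For the fractional Laplacian on a Lipschitz domain we give counterexamples in all remaining cases. Under uniform Ambrosetti--Rabinowitz conditions, existence holds for every $p$ among the nontrivial states at or below the mountain pass level.
\end{abstract}
\maketitle

\section{Introduction}

This paper determines when an optimal control problem has a solution if the control is the nonlinearity of a nonlocal elliptic equation. The state equation is
\begin{equation}\label{state}
2\,\mathrm{p.v.}\!\int_{\R^n}(u(x)-u(y))K(x-y)\,dy=g(x,u(x))\quad\text{in }\Om,\qquad u=0\quad\text{in }\R^n\setminus\Om ,
\end{equation}
where $\Om$ is bounded and $K$ is an even L\'evy kernel. The choice $K(z)=|z|^{-n-2s}$ gives a multiple of the fractional Laplacian. One control may have many states, so the minimization runs over pairs:
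\begin{equation}\label{general}
\min\Big\{\text{tracking term}+\lambda\int_\Om|g(x,S(x))|\,dx\ \Big|\ g\in Z,\ u\text{ solves }\eqref{state}\Big\}.
\end{equation}
Here $S$ is a given function, and the tracking term measures the distance from $u$ to a target $\ud$.

Problem \eqref{general} was introduced by Siktar \cite{S}. His main result, \cite[Theorem 4.1]{S}, asserts existence for tracking in the energy norm. It assumes $K(z)\ge c|z|^{-n-2s}$, and the controls are subcritical, satisfy the Ambrosetti--Rabinowitz conditions, and obey local $W^{1,r}$ bounds in $(x,t)$ with $r>n+1$. The trivial state is allowed, and tracking in $L^2$ is left unresolved in \cite[Remark 4.6]{S}. The control set used there is not closed, and the theorem needs a correction (Proposition \ref{notclosed}). We prove the following.
\begin{itemize}[leftmargin=2em]
\item For tracking in the energy norm, all feasible problems are solvable exactly when $K\notin L^1(\R^n)$ (Theorem \ref{main}). The control sets are only required to be weakly closed, and locally bounded and equicontinuous in $t$. They may be measurable in $x$ and grow arbitrarily fast, with \eqref{state} read in a renormalized sense.
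\item For tracking in $L^p$, with $K(z)\ge c|z|^{-n-2s}$ and subcritical controls, we find a range of exponents in which existence holds. For the fractional Laplacian on Lipschitz domains this range is exact, endpoint included (Theorem \ref{Lp}). When $p=2$, it is $q<2+4s/n$, together with $q=2+4s/n$ if $n>4s$.
\item If in addition the Ambrosetti--Rabinowitz conditions hold uniformly, one may minimize over nontrivial states. For those at or below the mountain pass level, every $p$ is allowed (Theorem \ref{nontrivial}).
\end{itemize}

We next describe related work. Control of equations with several states goes back to Lions \cite{Li} and Bonnans and Casas \cite{BC}; see also \cite{CKP}. There the control is a source term. Vexler \cite{V} recently treated $L^2$ tracking for a fixed local nonlinearity with no growth restriction, under a condition that reads $\partial_tg\le b$ in our notation and so excludes superlinear sources. Christof and Kowalczyk \cite{CK} optimize over the nonlinearity of a local equation in the monotone case. For control of fractional semilinear equations see \cite{AW,OS}, and for nonlocal constraints of minimization type see \cite{CS,S2}. The closest precedent for Theorem \ref{nontrivial} is due to Bors \cite{Bo}, who proved stability of mountain pass solutions for the fractional Laplacian with respect to parameters and applied it to optimal control.

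Several of our tools are borrowed. Compactness of the energy space for nonintegrable kernels is due to Jarohs and Weth \cite{JW}. Cutting test functions off at large values of the state is the device behind renormalized solutions \cite{BGDM}. Nonexistence through oscillating coefficients goes back to Murat \cite{Mu}. For $s=1$, the exponent $n(q-2)/2s$ is the classical regularity threshold for very weak solutions \cite{QS}. Our endpoint arguments use the splitting of Brezis and Kato \cite{BK} and logarithmic singularities modeled on \cite{Av,NS}.

Section \ref{sec2} fixes notation, states the problems and collects linear facts. Section \ref{sec3} studies the control sets, and shows when a limit of admissible pairs is admissible and how this can fail. Section \ref{sec4} proves the main theorems and discusses their scope.

\section{Preliminaries}\label{sec2}

\subsection{Notation}
Let $n\ge1$ and let $\Om\subset\R^n$ be nonempty, bounded and open. We write $\|\cdot\|_p$ for the norm of $L^p(\Om)$ and $T_M$ for truncation at $\pm M$.

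\begin{assumption}[Kernels]
Condition \textup{(K1)} is always in force, and \textup{(K2)} only where stated.
\begin{enumerate}[label=\textup{(K\arabic*)}]
\item $K\ge0$ is even, is not a.e.\ zero, and $\int_{\R^n}\min\{1,|z|^2\}K(z)\,dz<\infty$.
\item $K(z)\ge c|z|^{-n-2s}$ for some $c>0$ and $s\in(0,1)$ with $n>2s$.
\end{enumerate}
\end{assumption}

Under (K2) we put $\alpha:=n-2s$ and $2^*_s:=2n/\alpha$. With $Q:=(\Om\times\R^n)\cup(\R^n\times\Om)$, set
\[
\E(u,v):=\iint_QK(x-y)(u(x)-u(y))(v(x)-v(y))\,dx\,dy,\qquad [u]:=\E(u,u)^{1/2}.
\]
Let $X$ be the space of measurable $u:\R^n\to\R$ with $u|_\Om\in L^2(\Om)$ and $[u]<\infty$. Let $X_0$ be the subspace of functions vanishing a.e.\ outside $\Om$.

A \emph{control} is a Carath\'eodory function $g:\Om\times\R\to\R$, and $G(x,t):=\int_0^tg(x,\tau)\,d\tau$. We write $g_k\wk g$ if $g_k(\cdot,t)\wk g(\cdot,t)$ weakly in $L^1(\Om)$ for every $t\in\R$.

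\begin{assumption}[Admissible sets of controls]
A set $Z$ of controls is called \emph{admissible} if the following hold.
\begin{enumerate}[label=\textup{(Z\arabic*)}]
\item For each $M$ there is $h_M\in L^1(\Om)$ with $\sup_{|t|\le M}|g(\cdot,t)|\le h_M$ for all $g\in Z$.
\item For each $M$, as $\delta\to0$,
\[
\eta_M(\delta):=\sup_{g\in Z}\int_\Om\ \sup_{|t|,|t'|\le M,\ |t-t'|\le\delta}|g(x,t)-g(x,t')|\,dx\to0 .
\]
\item If $g_k\in Z$, $g$ is a control and $g_k\wk g$, then $g\in Z$.
\end{enumerate}
Two further conditions are used only where stated.
\begin{enumerate}[label=\textup{(Z\arabic*)},start=4]
\item There are $a>0$ and $q\in(2,2^*_s)$ with $|g(x,t)|\le a(1+|t|^{q-1})$ for all $g\in Z$.
\item As $t\to0$, $g(x,t)/t\to0$ uniformly in $x\in\Om$ and $g\in Z$. Moreover, there are $\mu>2$ and $\omega,c_1>0$ with $c_1\le\mu G(x,t)\le tg(x,t)$ for $|t|\ge\omega$ and all $g\in Z$.
\end{enumerate}
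\end{assumption}

To the exponent $q$ we associate
\[
p_0:=\frac{n(q-2)}{2s}<2^*_s .
\]
We call $u\in X_0$ a \emph{state} of $g$ if
\begin{equation}\label{weak}
\E(u,v)=\int_\Om g(x,u)v\,dx
\end{equation}
for every bounded $v\in X_0$ that vanishes a.e.\ on $\{|u|>M\}$ for some $M$. The integral exists by (Z1). Under (K2) and (Z4), the states are exactly the weak solutions used in \cite{S}; see Lemma \ref{consistent}.

\subsection{Problem Statements}
Fix $\lambda\ge0$ and a measurable $S:\Om\to\R$. Put $P(g):=\int_\Om\lambda|g(x,S(x))|\,dx\in[0,\infty]$ and
\[
\A(Z):=\{(u,g)\in X_0\times Z\mid u\text{ is a state of }g\}.
\]
This set is nonempty if, for instance, some $g\in Z$ has $g(\cdot,0)=0$.

\begin{problem}[Energy tracking]\label{PX}
Given $\ud\in X$, minimize $I_X(u,g):=[u-\ud]^2+P(g)$ over $\A(Z)$.
\end{problem}

\begin{problem}[Lebesgue tracking]\label{Pp}
Given $1<p<\infty$ and $\ud\in L^p(\Om)$, minimize $I_p(u,g):=\|u-\ud\|_p^p+P(g)$ over $\A(Z)$.
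\end{problem}

If the infimum over a nonempty set is $+\infty$, every pair is a minimizer. In existence proofs we may therefore assume that it is finite.

\subsection{Background Results}

\begin{lemma}\label{embed}
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\|u\|_2\le C[u]$ on $X_0$, so $(X_0,\E)$ is a Hilbert space.
\item If $K\notin L^1(\R^n)$, then $X_0$ embeds compactly in $L^2(\Om)$.
\item Under \textup{(K2)}, $\|u\|_{2^*_s}\le C[u]$ on $X_0$, and $X_0$ embeds compactly in $L^q(\Om)$ for $1\le q<2^*_s$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $u\in X_0$ we have $[u]^2=\int\psi|\hat u|^2$, where $\psi(\xi)=2\int(1-\cos\xi\cdot z)K(z)\,dz$. This symbol is continuous, and positive for $\xi\neq0$. The Riemann--Lebesgue lemma, applied to integrable minorants of $K$, gives $\liminf_{|\xi|\to\infty}\psi\ge2\int K$. Also $|\hat u|^2\le|\Om|\,\|u\|_2^2$, so a fixed small ball of frequencies carries at most half of $\|u\|_2^2$. This proves (a). If $\int K=\infty$, then $\psi\to\infty$, and the Kolmogorov--Riesz criterion gives (b), which is due to \cite{JW}. Part (c) follows from the fractional Sobolev inequality \cite[Theorem 6.5]{DPV}, (b) and interpolation.
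\end{proof}

Under (K2), H\"older's inequality gives, for $u\in X_0$, $m>2$ and measurable $E\subset\Om$,
\begin{equation}\label{holder}
\int_E|u|^m\le C[u]^2\Big(\int_E|u|^{n(m-2)/2s}\Big)^{2s/n}.
\end{equation}

Let $\theta_R(t):=\min\{1,(2-|t|/R)_+\}$. For $v\in X_0$, the function $\Gamma_v(x):=\int K(x-y)|v(x)-v(y)|^2dy$ is integrable. Put $\zeta=1-\theta_R(u)$ and write
\[
(v\zeta)(x)-(v\zeta)(y)=\zeta(x)(v(x)-v(y))+v(y)(\zeta(x)-\zeta(y)).
\]
For $u\in X_0$ and bounded $v\in X_0$, this yields
\begin{equation}\label{cutoff}
[v-v\theta_R(u)]\le\Big(\int_\Om(1-\theta_R(u))^2\,\Gamma_v\Big)^{1/2}+\frac{\|v\|_\infty[u]}R .
\end{equation}

\begin{lemma}[States and weak solutions]\label{consistent}
Let $g$ satisfy \textup{(Z1)}, and let $u$ be a state of $g$. If $g(\cdot,u)\in L^1(\Om)$, then \eqref{weak} holds for all bounded $v\in X_0$. This is the case whenever $tg(x,t)\ge0$ for $|t|\ge\omega$, for some constant $\omega$. Under \textup{(K2)} and \textup{(Z4)}, \eqref{weak} holds for all $v\in X_0$.
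\end{lemma}

\begin{proof}
For the first claim, test with $v\theta_R(u)$, which tends to $v$ in $X_0$ by \eqref{cutoff}. For the second, test with $T_1(u)\theta_R(u)$. These functions stay bounded in $X_0$ as $R\to\infty$, and the integrands in \eqref{weak} are at least $-h_\omega$, so Fatou's lemma applies. For the third, both sides of \eqref{weak} are continuous linear functionals on $X_0$, and $T_Mv\wk v$ in $X_0$.
\end{proof}

Under (K2), for $h\in L^{(2^*_s)'}(\Om)$ let $\G h\in X_0$ solve $\E(\G h,v)=\int hv$ for all $v\in X_0$. The next estimate is classical (compare \cite{Va}). We include the proof because $K$ has no pointwise upper bound.

\begin{lemma}\label{green}
Assume \textup{(K2)}. If $n/\alpha<p\le2^*_s$ and $\frac1\varrho=\frac1p+\frac{2s}n$, then $\G$ extends to a bounded operator $L^\varrho(\Om)\to L^p(\Om)$. Moreover, $\G:L^\varrho(\Om)\to L^1(\Om)$ is compact for every $\varrho>1$.
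\end{lemma}

\begin{proof}
Let $h$ be bounded, $u=\G h$, and $\beta=p\alpha/n-1\in(0,1]$. Put $\Phi(t)=\sgn(t)((|t|+\ep)^\beta-\ep^\beta)$ and $\Theta(t)=\int_0^t\sqrt{\Phi'}$. Both are Lipschitz, and the Cauchy--Schwarz inequality gives $(\Theta(t)-\Theta(t'))^2\le(t-t')(\Phi(t)-\Phi(t'))$. Hence
\[
c\|\Theta(u)\|_{2^*_s}^2\le\E(u,\Phi(u))\le\int|h||u|^\beta\le\|h\|_\varrho\|u\|_p^\beta .
\]
Letting $\ep\to0$ gives $\|u\|_p^{\beta+1}\le C\|h\|_\varrho\|u\|_p^\beta$, where $\|u\|_p<\infty$. This proves the bound.

For compactness, split $h=T_Mh+(h-T_Mh)$ with $\|h\|_\varrho\le1$. The first parts are mapped into a bounded subset of $X_0$. As $M\to\infty$, the second parts are uniformly small in $L^{\varrho_1}$ for $1<\varrho_1<\varrho$, so their images are uniformly small in $L^1$.
\end{proof}

\section{Foundations}\label{sec3}

\subsection{The Admissible Sets of Controls}
The control set $Z_{\rm ad}$ of \cite{S} is defined on a Lipschitz domain by four conditions:
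\begin{itemize}[leftmargin=2em]
\item $\|g\|_{W^{1,r}(\Om\times(-M,M))}\le C(M)$ for all $M$, where $r>n+1$;
\item $|g(x,t)|\le a_1+a_2|t|^{q-1}$, where $2<q<2^*_s$;
\item $g(x,t)/t\to0$ as $t\to0$, uniformly in $x$;
\item $0<\mu G(x,t)\le tg(x,t)$ for $|t|\ge\omega$, for some $\omega>0$, where $\mu>2$.
\end{itemize}
Contrary to \cite[Lemma 3.1]{S}, this set is not closed, and existence can fail.

\begin{proposition}\label{notclosed}
Suppose $Z_{\rm ad}\ne\emptyset$, $\lambda>0$, $\ud=0$ and $S\in L^{q-1}(\Om)\setminus L^\infty(\Om)$. Then $I_X$ has no minimizer on $\A(Z_{\rm ad})$.
\end{proposition}

\begin{proof}
If $g\in Z_{\rm ad}$ and $0<\theta\le1$, then $(0,\theta g)\in\A(Z_{\rm ad})$, with finite cost $\theta P(g)$. So the infimum is $0$. But every $g\in Z_{\rm ad}$ has $g(x,S(x))\neq0$ on $\{|S|\ge\omega\}$, which has positive measure. Thus $P(g)>0$.
\end{proof}

By Morrey's inequality and the Arzel\`a--Ascoli theorem, the closure of $Z_{\rm ad}$ under uniform convergence on the sets $\Om\times[-M,M]$ is admissible. So is every closed subset of that closure. Many other sets are admissible, for example $\{b(x)f(t)\mid b\in L^\infty(\Om),\ b_0\le b\le b_1\}$ for any continuous $f$ and constants $b_0\le b_1$.

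\begin{lemma}[Compactness of controls]\label{controls}
Let $Z$ be admissible.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Every sequence in $Z$ has a subsequence with $g_k\wk g\in Z$.
\end{enumerate}
Suppose now that $g_k\wk g$ in $Z$ and $v_k\to v$ in measure on $\Om$.
\begin{enumerate}[label=\textup{(\alph*)},start=2]
\item If $|v_k|\le M$, then $g_k(\cdot,v_k)\wk g(\cdot,v)$ in $L^1(\Om)$.
\item If \textup{(Z4)} holds and $(v_k)$ is bounded in $L^p(\Om)$ with $q-1<p<\infty$, then $g_k(\cdot,v_k)\wk g(\cdot,v)$ in $L^{p/(q-1)}(\Om)$.
\item $P(g)\le\liminf P(g_k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By (Z1), the Dunford--Pettis theorem and a diagonal argument, we may assume $g_k(\cdot,t)\wk g(\cdot,t)$ for rational $t$. Then $|g(\cdot,t)|\le h_M$ for $|t|\le M$. Let $F$ be a finite set of rational pairs in $[-M,M]^2$ with $|t-t'|\le\delta$. Convex continuous functionals are weakly lower semicontinuous, so
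\[
\int_\Om\max_{(t,t')\in F}|g(x,t)-g(x,t')|\,dx\le\eta_M(\delta).
\]
By monotone convergence, the same holds for the supremum over all such pairs. Letting $\delta\downarrow0$, we see that for a.e.\ $x$ the function $g(x,\cdot)$ is uniformly continuous on bounded sets of rationals. Extend it by continuity. By (Z2), the weak convergence holds for all real $t$, and $g\in Z$ by (Z3).

(b) Choose a simple function $v^\delta$ with $|v^\delta|\le M$ and $|v-v^\delta|\le\delta$. Then $g_k(\cdot,v^\delta)\wk g(\cdot,v^\delta)$, while
\[
\|g_k(\cdot,v_k)-g_k(\cdot,v^\delta)\|_1\le\eta_M(2\delta)+2\int_{\{|v_k-v|>\delta\}}h_M,\qquad
\|g(\cdot,v)-g(\cdot,v^\delta)\|_1\le\eta_M(\delta).
\]
Let $k\to\infty$ and then $\delta\to0$.

(c) The sequence is bounded in $L^{p/(q-1)}$. For $M\ge1$ we have $\|g_k(\cdot,v_k)-g_k(\cdot,T_Mv_k)\|_1\le CM^{q-1-p}$, and likewise for $g$ and $v$. So (b) identifies the weak limit.

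(d) Part (b) with $v_k=T_MS$ gives $\int_{\{|S|\le M\}}\lambda|g(x,S)|\le\liminf P(g_k)$. Let $M\to\infty$.
\end{proof}

\subsection{Limits of Admissible Pairs}
Without growth or sign conditions, we have no bound on $g_k(\cdot,u_k)$ in $L^1$. No such bound is needed: by \eqref{cutoff}, cutting a test function off at level $R$ of the state produces an error controlled by the energy alone.

\begin{lemma}\label{closed}
Let $K\notin L^1(\R^n)$ and let $Z$ be admissible. If $(u_k,g_k)\in\A(Z)$, $u_k\wk u$ in $X_0$ and $g_k\wk g$, then $(u,g)\in\A(Z)$.
\end{lemma}

\begin{proof}
By Lemma \ref{embed}(b), we may assume $u_k\to u$ a.e. Let $v\in X_0$ be bounded and vanish on $\{|u|>M\}$, and let $R\ge M$. Then $v_k:=v\theta_R(u_k)$ is a test function for $u_k$, and $v_k\to v\theta_R(u)=v$ boundedly a.e. Lemma \ref{controls}(b) and domination by $h_{2R}$ give
\[
\E(u_k,v_k)=\int_\Om g_k(x,T_{2R}u_k)v_k\longrightarrow\int_\Om g(x,u)v .
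\]
Also $\E(u_k,v)\to\E(u,v)$. With $N:=\sup_k[u_k]$, we have $|\E(u_k,v-v_k)|\le N[v-v_k]$. So \eqref{cutoff} and dominated convergence yield
\[
\Big|\E(u,v)-\int_\Om g(x,u)v\Big|\le N\Big(\int_\Om(1-\theta_R(u))^2\,\Gamma_v\Big)^{1/2}+\frac{N^2\|v\|_\infty}R .
\]
The right side tends to $0$ as $R\to\infty$.
\end{proof}

\subsection{Loss of Admissibility by Concentration}
A bound on the states in $L^p$ does not always suffice in Lemma \ref{closed}, even for regular controls.

\begin{proposition}\label{conc}
Let $K(z)=|z|^{-n-2s}$ with $n>2s$, let $\Om$ be Lipschitz, and let $2<q<2^*_s$ with $p_0>1$. There are controls $g_k\wk g_\infty$ and states $u_k$ of $g_k$ with the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The family $\{g_k\mid k\le\infty\}$ satisfies \textup{(Z1)--(Z5)} and is uniformly Lipschitz on $\Om\times[-M,M]$ for every $M$.
\item For $1\le p<p_0$, $u_k$ converges in $L^p(\Om)$ to a function that is not in $X_0$.
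\item If $p_0\le n/\alpha$, there is $w\in L^{p_0}(\Om)$ with
\[
\limsup_{k\to\infty}\|u_k-w\|_{p_0}<\inf\{\|u-w\|_{p_0}\mid u\text{ is a state of }g_\infty\}.
\]
\item If $p_0\le n/\alpha$, there is $\delta_*>0$ such that for every summable sequence $\delta_k\in[0,\delta_*]$, some $S\in L^{q-1}(\Om)$ satisfies $\|g_k(\cdot,S)\|_1=\|g_\infty(\cdot,S)\|_1+\delta_k$ for all $k$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\gamma:=2s/(q-2)=n/p_0$. Then $\alpha/2<\gamma<n$ and $\gamma(q-1)=\gamma+2s$, and $p_0\le n/\alpha$ means $\gamma\ge\alpha$. Fix $\gamma'$ and then $\mu$ with
\begin{equation}\label{exps}
\max\{0,\gamma-2s\}<\gamma'<\min\{\gamma,\alpha\},\qquad 2<\mu<\min\{3,q\},\qquad\gamma(\mu-1)\le\gamma'+2s .
\end{equation}
We first build sources $f_k$ controlled by their own potentials, and then turn them into nonlinearities. Finitely many $k$ are discarded whenever convenient.

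\emph{Step 1: building blocks.} Assume $0\in\Om$. By classical potential theory \cite{La,BB}, $\G$ has the symmetric kernel
\[
c_0|x-y|^{-\alpha}-H(x,y)\ge0,\qquad H(x,y)=c_0\int_{\R^n\setminus\Om}|\xi-y|^{-\alpha}\,\omega_x(d\xi),
\]
where $c_0>0$ and each $\omega_x$ is a probability measure. On a small ball $B\Subset\Om$ centered at $0$, all derivatives of $H$ in one variable are therefore bounded, uniformly in the other variable. We take $B$ so small that the kernel is at least $\frac{c_0}2|x-y|^{-\alpha}$ on $B\times B$.

Let $\phi\ge0$ be smooth, with integral $1$ and support in $B_\tau(e_1)$, where $\tau<1/4$. Set
\[
\Psi:=\phi-2\phi(\cdot-e_1)+\phi(\cdot-2e_1),\qquad \phi_r:=r^{-n}\phi(\cdot/r),\qquad\Psi_r:=r^{-n}\Psi(\cdot/r).
\]
For $\tau$ fixed and small, and all small $r$,
\begin{align}
0\le\G\phi_r&\le C(r+|x|)^{-\alpha}\ \text{ in }\Om,& \G\phi_r&\ge c(r+|x|)^{-\alpha}\ \text{ in }B,\label{E1}\\
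|\G\Psi_r|&\le Cr^2(r+|x|)^{-\alpha-2}\ \text{ in }\Om,& \pm\G\Psi_r&\ge cr^{-\alpha}\ \text{ on }\supp\Psi_r^\pm.\label{E2}
\end{align}
Here \eqref{E1} follows from the kernel bounds. The moments of $\Psi$ of orders $0$ and $1$ vanish. So $|\cdot|^{-\alpha}*\Psi=O((1+|x|)^{-\alpha-2})$, and $H$ contributes $O(r^2)$ to $\G\Psi_r$. On each of the three bumps of $\Psi$, that bump contributes at least $(2\tau)^{-\alpha}$ in modulus to $|\cdot|^{-\alpha}*\Psi$, and the other two at most $3\cdot2^\alpha$. This gives \eqref{E2}.

\emph{Step 2: the sources.} Let $\kappa>0$, let $J$ be large, and put $r_k:=4^{-k}$ and $d_k(x):=r_k+|x|$. Define
\[
f:=\sum_{j\ge J}b_j\phi_{2^{-j}},\qquad
f_k:=\sum_{j=J}^kb_j\phi_{2^{-j}}+\Xi_k,\qquad w_k:=\G f_k .
\]
Here $\Xi_k:=0$ if $\gamma<\alpha$, and $\Xi_k:=m_k\phi_{r_k}+r_k^{\alpha-\gamma}\Psi_{r_k}$ if $\gamma\ge\alpha$. The coefficients, and a function $w$, are chosen as follows.
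\begin{itemize}[leftmargin=2em]
\item If $\gamma<\alpha$, take $b_j=2^{-j(\alpha-\gamma)}$ and $w=\G f$.
\item If $\gamma=\alpha$, so that $p_0=q-1=n/\alpha$, fix $\beta\in(\frac1{p_0},\frac1{p_0-1})$. Take $b_j=\kappa j^{-\beta-1}$, $m_k=\sum_{j>k}b_j$ and $w=\G f$, defined through the kernel.
\item If $\gamma>\alpha$, take $b_j=0$, $m_k=\kappa$ and $w(x)=\kappa(c_0|x|^{-\alpha}-H(x,0))$.
\end{itemize}
The blocks $\phi_{2^{-j}}$, $J\le j\le k$, and $\Xi_k$ have disjoint supports in $B$. Since $\gamma<n<\alpha+2$, Step 1 shows that $w_k\to w$ pointwise in $\Om\setminus\{0\}$. We claim that, with constants independent of $k$,
\begin{gather}
|w_k|\le Cd_k^{-\gamma}\quad\text{in }\Om,\label{W1}\\
f_kw_k\ge0,\qquad|f_k|\le C|w_k|^{q-1},\qquad|w_k|\ge cd_k^{-\gamma'}\quad\text{on }\supp f_k.\label{W2}
\end{gather}

For $\gamma<\alpha$, \eqref{W1} follows from \eqref{E1} by summing geometric series. For $\gamma\ge\alpha$, the terms containing $\phi$ have bounded total mass and contribute at most $Cd_k^{-\alpha}\le Cd_k^{-\gamma}$. The remaining term is at most
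\begin{equation}\label{spike}
r_k^{\alpha-\gamma}|\G\Psi_{r_k}|\le Cr_k^{-\gamma}(1+|x|/r_k)^{-\alpha-2}\le Cd_k^{-\gamma}.
\end{equation}

We check \eqref{W2} on the $j$th block, $j\le k$. If $\gamma<\alpha$, then $w_k\ge c2^{j\gamma}$ and $f_k\le C2^{j(\gamma+2s)}$ there. If $\gamma=\alpha$, the terms containing $\phi$ at scales at most $2^{-j}$ have total mass $\sum_{i\ge j}b_i$, while $|\G\Psi_{r_k}|\le C2^{j\alpha}4^{-k}$. So for large $k$,
\begin{equation}\label{block}
\min\{w,w_k\}\ge c\kappa2^{j\alpha}j^{-\beta},\qquad f=f_k\le C\kappa2^{jn}j^{-\beta-1}
\end{equation}
on that block, with $c,C$ independent of $\kappa$ and $J$. This gives \eqref{W2}, because $\beta(p_0-1)<1$.

On $\supp\Xi_k$, the terms containing $\phi$ contribute $O(2^{k\alpha}+m_kr_k^{-\alpha})=o(r_k^{-\gamma})$ to $w_k$. By \eqref{E2}, $w_k$ has the sign of $f_k$ there and $|w_k|\ge cr_k^{-\gamma}$. Since $|f_k|\le Cr_k^{-\gamma-2s}$ there, \eqref{W2} is proved.

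\emph{Step 3: the states.} Let $N(t):=|t|^{\mu-2}t$. We solve $z=\ep\,\G N(w_k+z)$ in the closed unit ball of the norm $\|z\|_*:=\|d_k^{\gamma'}z\|_\infty$. For $z,z'$ in this ball, \eqref{exps} and \eqref{W1} give
\[
|N(w_k+z)|\le Cd_k^{-\gamma'-2s},\qquad|N(w_k+z)-N(w_k+z')|\le Cd_k^{-\gamma'-2s}\|z-z'\|_* .
\]
Because $0<\gamma'<\alpha$, we have $|\cdot|^{-\alpha}*d_k^{-\gamma'-2s}\le Cd_k^{-\gamma'}$, with $C$ independent of $k$ by scaling. For small $\ep>0$ independent of $k$, the contraction principle gives a solution $z_k$ with $|z_k|\le C\ep d_k^{-\gamma'}$. Then $u_k:=w_k+z_k$ is bounded and
\begin{equation}\label{uk}
u_k=\G\big(f_k+\ep N(u_k)\big)\in X_0 .
\end{equation}
By \eqref{W2}, after decreasing $\ep$ we have $u_k/w_k\in[\frac{11}{12},\frac{13}{12}]$ on $\supp f_k$.

\emph{Step 4: the controls.} Let $\chi$ be the continuous function that is $0$ on $(-\infty,\frac56]$, affine on $[\frac56,\frac{11}{12}]$, equal to $1$ on $[\frac{11}{12},\frac{13}{12}]$, and equal to $(12t/13)^{\mu-1}$ for $t\ge\frac{13}{12}$. Put
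\[
g_k(x,t):=\ep N(t)+f_k(x)\chi\big(t/w_k(x)\big),\qquad g_\infty(x,t):=\ep N(t)+f(x)\chi\big(t/w(x)\big),
\]
where the last terms are $0$ wherever $f_k$, respectively $f$, vanishes. By \eqref{uk}, $u_k$ is a state of $g_k$. Also $g_k\to g_\infty$ pointwise.

We have $\mu\int_0^t\chi\le t\chi(t)$ for all $t$. Indeed, on $[\frac56,\frac{13}{12}]$ the left side is at most $\frac34\chi(t)$, and for larger $t$ the difference of the two sides is constant. Also $\chi(t)\le C|t|^{q-1}$. With \eqref{W2}, this gives
\[
\ep|t|^\mu\le\mu G_k(x,t)\le tg_k(x,t),\qquad|g_k(x,t)|\le\ep|t|^{\mu-1}+C|t|^{q-1},
\]
and hence (Z4) and (Z5).

Each $g_k$ with $k<\infty$ is Lipschitz on $\Om\times[-M,M]$, since $f_k$ and $w_k$ are smooth in $B$ and $|w_k|\ge c$ on $\supp f_k$. For $|t|\le M$, the term $f_k\chi(t/w_k)$ vanishes unless $x\in\supp f_k$ and $|w_k(x)|\le2M$. For large $k$, \eqref{W2} then forces $|x|\ge c_M>0$. If $\gamma>\alpha$, there are no such points for large $k$. If $\gamma\le\alpha$, then $f_k$ is bounded in $L^1$ and equals $f$ on $\{|x|\ge c_M/4\}$ for large $k$. So $f_k$, $\nabla f_k$ and $\nabla w_k$ are uniformly bounded on $B\cap\{|x|\ge c_M\}$. The Lipschitz constants are therefore uniform in $k$. All these bounds pass to $g_\infty$, and (a) follows.

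\emph{Step 5: proof of \textup{(b)}.} Since $|N(u_k)|\le C|x|^{-\gamma'-2s}$ and $\gamma'+2s<n$, Lemma \ref{green} lets us pass to a subsequence with $z_k\to z$ a.e. Here $|z|\le|x|^{-\gamma'}$. As $|u_k|\le C|x|^{-\gamma}$, we get $u_k\to w+z$ in $L^p$ for $p<p_0$. In all three cases, $w\ge c|x|^{-\sigma}$ near $0$ for each $\sigma<\min\{\gamma,\alpha\}$. Taking $\sigma>\max\{\gamma',\alpha/2\}$ shows that $w+z\notin L^{2^*_s}$, so $w+z\notin X_0$.

\emph{Step 6: proof of \textup{(c)}.} Let $\gamma\ge\alpha$ and $p=p_0$. We now specify $\kappa$, $J$ and $\ep$. Since $\gamma p=n<(\alpha+2)p$, the middle expression in \eqref{spike} has $L^p$ norm at most a constant $D$ independent of $k$, $\kappa$ and $J$.

The rest of $w_k$ tends to $w$ in $L^p$. For $\gamma>\alpha$ this follows from dominated convergence, because $\alpha p<n$. For $\gamma=\alpha$, \eqref{E1} gives $w\le C\kappa2^{l\alpha}\max\{l,J\}^{-\beta}$ when $2^{-l-1}\le|x|\le2^{-l}$. Therefore
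\begin{equation}\label{wnorm}
\|w\|_p\le C\kappa J^{1/p-\beta}.
\end{equation}
So the partial sums converge in $L^p$, while $\|m_k\G\phi_{r_k}\|_p\le C\kappa k^{1/p-\beta}\to0$. In both cases,
\[
\limsup_{k\to\infty}\|u_k-w\|_p\le D+C\ep .
\]

For each $J$, choose $\kappa$ so that $\|w\|_p=\Lambda:=D+2$. Let $\delta:=\sup_{\{f>0\}}f/w^{q-1}$, with $\delta=0$ if $\gamma>\alpha$. If $\gamma=\alpha$, then \eqref{block} and \eqref{wnorm} give
\[
\delta\Lambda^{q-2}\le C\kappa^{1-p}J^{\beta(p-1)-1}\big(\kappa J^{1/p-\beta}\big)^{p-1}=CJ^{-1/p}.
\]
We have $|g_\infty|\le\ep|t|^{\mu-1}+C\delta|t|^{q-1}$. Testing the equation of a state $u\ne0$ of $g_\infty$ with $u$, and using \eqref{holder}, we get
\[
1\le C_1\big(\ep\|u\|_p^{\mu-2}+\delta\|u\|_p^{q-2}\big),
\]
with $C_1$ independent of $\kappa$, $J$ and $\ep$. Take $J$ large and then $\ep$ small, so that this forces $\|u\|_p\ge2\Lambda$ and so that $\limsup\|u_k-w\|_p\le D+1$. Every state of $g_\infty$, including $0$, then has $\|u-w\|_p\ge\Lambda$. This proves (c).

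\emph{Step 7: proof of \textup{(d)}.} For small $c>0$, the sets $F_k:=\{f_k\le-cr_k^{-\gamma-2s}\}$ are pairwise disjoint and satisfy $\int_{F_k}|f_k|\ge c'r_k^{\alpha-\gamma}\ge c'=:\delta_*$. By \eqref{W1}, $|w_k|^{q-1}\le C|f_k|$ on $F_k$. Choose $E_k\subset F_k$ with $\int_{E_k}|f_k|=\delta_k$, and put $S:=\sum_kw_k\mathbf 1_{E_k}$. Then $S\le0$ and $S\in L^{q-1}$.

On $E_k$ we have $g_k(\cdot,S)=\ep N(S)+f_k$, and both terms are negative. On $E_l$ with $l\ne k$ we have $f_k\ge0$, and $S/w_k<0$ wherever $f_k>0$. Thus $g_k(\cdot,S)=\ep N(S)$ outside $E_k$. Likewise $g_\infty(\cdot,S)=\ep N(S)$ in $\Om$. This proves (d).
\end{proof}

\section{Existence of Solutions to the Control Problems}\label{sec4}

\subsection{Main Results}
We begin with tracking in the energy norm.

\begin{theorem}[Energy tracking]\label{main}
Let $\Om$ be bounded and open, and let $K$ satisfy \textup{(K1)}. The following are equivalent.
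\begin{enumerate}[label=\textup{(\roman*)}]
\item $K\notin L^1(\R^n)$.
\item Problem \ref{PX} has a solution for every admissible $Z$ with $\A(Z)\ne\emptyset$, every $\ud\in X$, every $\lambda\ge0$ and every measurable $S$.
\end{enumerate}
If \textup{(i)} holds and the infimum is finite, every minimizing sequence has a subsequence with $u_k\to u$ strongly in $X_0$ and $g_k\wk g$, where $(u,g)$ is a solution.

If $K\in L^1(\R^n)$ and $q>2$, existence already fails for $\lambda=0$ and a convex admissible set whose elements satisfy, for some $L>0$, $|g|\le L|t|^{q-1}$ when $|t|\le\frac12$ and $g=L|t|^{q-2}t$ when $|t|\ge6$.
\end{theorem}

\begin{proof}
Assume (i), and let $(u_k,g_k)$ be a minimizing sequence. The cost bounds $[u_k]$. By Lemma \ref{controls}(a), along a subsequence $u_k\wk u$ in $X_0$ and $g_k\wk g\in Z$. Lemma \ref{closed} gives $(u,g)\in\A(Z)$. Both terms of the cost are lower semicontinuous, the second by Lemma \ref{controls}(d), so $(u,g)$ is a solution. Since their sum converges to its value at $(u,g)$, so does each term. Thus $[u_k-\ud]\to[u-\ud]$, which together with weak convergence gives $[u_k-u]\to0$.

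Now let $K\in L^1(\R^n)$ and put $\nu:=2\int K$. Then $X_0=L^2(\Om)$ and $\E(u,v)=\int_\Om(Au)v$, where $Au:=\nu u-2K*u$. A function $u$ is a state of $g$ exactly when $Au=g(\cdot,u)$ a.e.\ in $\Om$. Put $b:=20\nu+2$. By Lemma \ref{embed}(a), there is $\ud\in X_0$ with $2A\ud=b$ in $\Om$. Every state $u$ of any control $g$ then satisfies
\begin{equation}\label{cal}
[u-\ud]^2=\int_\Om u\,(g(x,u)-b)\,dx+[\ud]^2 .
\end{equation}
We will choose controls for which this integrand is minimized pointwise by a rapidly oscillating state.

Let $\sigma_j:=\mathbf 1_\Om\sgn\sin(jx_1)$. Then $\sigma_j\to0$ weakly$^*$ in $L^\infty$, so $K*\sigma_j\to0$ pointwise and boundedly. For fixed $\tau$, it follows that
\[
[3\cdot\mathbf 1_\Om+\tau\sigma_j-\ud]^2\longrightarrow[3\cdot\mathbf 1_\Om-\ud]^2+\tau^2\nu|\Om| .
\]
Let $e$ be this limit for $\tau=1$. We can choose $j_k\to\infty$ so that $u_k:=3\cdot\mathbf 1_\Om+(1+\frac1k)\sigma_{j_k}$ satisfies
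\[
e_k:=[u_k-\ud]^2>e,\qquad e_k\to e .
\]
In $\Om$ we have $1\le u_k\le5$ and $|Au_k|\le10\nu$. Let $\zeta$ be Lipschitz, equal to $1$ on $[1,5]$ and to $0$ outside $(\frac12,6)$. Define
\[
g_k(x,t):=\zeta(t)\,Au_k(x)+L|t|^{q-2}t\,\min\{1,|t-u_k(x)|\},\qquad \ell_k(x,t):=t\,(g_k(x,t)-b).
\]
Then $u_k$ is a state of $g_k$. We claim that for large $L$, independent of $k$,
\begin{equation}\label{well}
\ell_k(x,t)\ge\ell_k(x,u_k(x))+\min\{1,|t-u_k(x)|\}\qquad\text{for all }t\in\R .
\end{equation}
For $t\le\frac12$ we have $\ell_k(x,t)\ge-b/2=-10\nu-1$, whereas $\ell_k(x,u_k)\le10\nu-b=-10\nu-2$. For $t\ge\frac12$ we have $\max\{1,|t-u_k|\}\le10t$, and so
\[
Lt^q\min\{1,|t-u_k|\}\ge\tfrac1{10}2^{1-q}L\,|t-u_k| .
\]
The remaining part $t(\zeta(t)Au_k-b)$ of $\ell_k$ is Lipschitz in $t$, uniformly in $x$, $k$ and $L$. This proves \eqref{well}.

Let $m(t):=\frac12\min\{1,|t-2|\}+\frac12\min\{1,|t-4|\}\ge\frac12$. For every measurable $u$, we have $\min\{1,|u-u_k|\}\to m(u)$ weakly$^*$ in $L^\infty(\Om)$. In particular,
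\[
g_k\wk g_\infty:=3\zeta(t)A\mathbf 1_\Om+L|t|^{q-2}t\,m(t).
\]
For $k\le\infty$, let $F_k(u)\in(-\infty,\infty]$ be the right side of \eqref{cal} with $g=g_k$. All $g_k$ coincide for $|t|\ge6$, so $F_k(u)\to F_\infty(u)$. By \eqref{well}, for every $u\in X_0$,
\[
F_k(u)\ge e_k>e\quad(k<\infty),\qquad F_\infty(u)\ge e+\tfrac12|\Om| .
\]

Let $Z$ consist of all sums $\sum_{k\le\infty}\theta_kg_k$ with $\theta_k\ge0$ and $\sum_{k\le\infty}\theta_k=1$. It is convex and satisfies (Z1) and (Z2). It satisfies (Z3) because the probability measures on the compact space $\mathbb N\cup\{\infty\}$ are weakly$^*$ sequentially compact. By \eqref{cal}, every pair in $\A(Z)$ has cost $\sum\theta_kF_k(u)>e$. The pairs $(u_k,g_k)$ have costs tending to $e$, so the infimum is not attained.
\end{proof}

The existence part carries over to the local problem of \cite[Theorem 4.2]{S}.

\begin{theorem}[The local problem]
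Replace $X$, $X_0$ and $\E$ by $H^1(\Om)$, $H^1_0(\Om)$ and $\int_\Om\nabla u\cdot\nabla v$. Then Problem \ref{PX} has a solution for every admissible $Z$ with $\A(Z)\ne\emptyset$.
\end{theorem}

\begin{proof}
The implication (i)$\Rightarrow$(ii) used only Lemma \ref{embed}(a),(b) and \eqref{cutoff} as properties of the form. These now follow from the Poincar\'e inequality, Rellich's theorem, and the product rule with $\Gamma_v=|\nabla v|^2$.
\end{proof}

We turn to costs that do not control the energy.

\begin{theorem}[Lebesgue tracking]\label{Lp}
Let $0<s<1$, $n>2s$, $2<q<2^*_s$ and $1<p<\infty$. Consider the condition
\begin{equation}\label{T}
p>\frac{n(q-2)}{2s}\qquad\text{or}\qquad p=\frac{n(q-2)}{2s}>\frac n{n-2s}.
\end{equation}
\begin{enumerate}[label=\textup{(\alph*)}]
\item Suppose \eqref{T}, \textup{(K1)} and \textup{(K2)} hold. If $Z$ satisfies \textup{(Z1)--(Z4)} and $\A(Z)\neq\emptyset$, then Problem \ref{Pp} has a solution for all $\ud$, $\lambda$ and $S$.
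\item Suppose \eqref{T} fails, $K(z)=|z|^{-n-2s}$, $\Om$ is Lipschitz and $\lambda>0$. Then there are $\ud\in L^p(\Om)$, $S\in L^{q-1}(\Om)$ and a nonempty $Z$ satisfying \textup{(Z1)--(Z5)} for which Problem \ref{Pp} has no solution. The controls in $Z$ are uniformly Lipschitz on each $\Om\times[-M,M]$. If $p<p_0$, one can take $S=0$, and there is then no solution for any larger set of controls either.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $(u_k,g_k)$ be a minimizing sequence with $g_k\wk g\in Z$. The states are bounded in $L^p$. By Fatou's lemma and Lemma \ref{controls}(d), it suffices to show that a subsequence converges a.e.\ to a state of $g$.

Suppose $p>p_0$. By Lemma \ref{consistent} we may test with $u_k$. For $M\ge1$, \eqref{holder} gives
\begin{equation}\label{apriori}
[u_k]^2\le2aM^q|\Om|+2a\int_{\{|u_k|>M\}}|u_k|^q\le2aM^q|\Om|+C[u_k]^2\big(M^{p_0-p}\|u_k\|_p^p\big)^{2s/n}.
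\end{equation}
For large $M$, this bounds $[u_k]$. Lemmas \ref{embed}(b) and \ref{closed} finish this case.

Suppose $p=p_0>n/\alpha$. We pass to the limit without an energy bound, and show afterwards that the limit has finite energy. The exponent $\varrho:=p/(q-1)$ satisfies $\frac1\varrho=\frac1p+\frac{2s}n<1$. The functions $g_k(\cdot,u_k)$ are bounded in $L^\varrho$, and $u_k=\G g_k(\cdot,u_k)$. By Lemma \ref{green}, a subsequence converges a.e.\ and in $L^1$ to some $u\in L^p$. Lemma \ref{controls}(c) then gives $u=\G g(\cdot,u)$.

For $M\ge1$, write $g(\cdot,u)=Vu+h$, where
\[
V:=\frac{g(\cdot,u)}u\mathbf 1_{\{|u|>M\}},\qquad h:=g(\cdot,u)\mathbf 1_{\{|u|\le M\}}\in L^\infty(\Om).
\]
Since $|V|\le2a|u|^{q-2}\mathbf 1_{\{|u|>M\}}$ and $u\in L^{p_0}$, we have $\|V\|_{n/2s}\to0$ as $M\to\infty$. By Lemma \ref{green} and H\"older's inequality, for large $M$ the map $v\mapsto\G(Vv+h)$ is a contraction on both $L^p$ and $L^{2^*_s}$. Its fixed point in $L^p$ is $u$. Since $L^{2^*_s}\subset L^p$, the two fixed points coincide. Thus $u\in L^{2^*_s}$ and $g(\cdot,u)\in L^{(2^*_s)'}$, so $u$ belongs to $X_0$ and is a state of $g$.

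(b) Here $1<p\le p_0$, so Proposition \ref{conc} applies. If $p<p_0$, take $Z=\{g_k\mid k\le\infty\}$, $S=0$ and $\ud=\lim u_k$. The infimum is $0$ for $Z$ and for every larger set. It is not attained, because $\ud\notin X_0$.

In the remaining case, $p=p_0\le n/\alpha$. Take $\ud=w$. For $k\le\infty$, let $e_k$ be the infimum of $\|u-w\|_p^p$ over the states of $g_k$. By Proposition \ref{conc}(c), along a subsequence $e_k\to e<e_\infty$. Along a further subsequence, the numbers $\delta_k:=(|e_k-e|+2^{-k})/\lambda$ are summable and at most $\delta_*$. Set $\delta_k=0$ for all other indices, and take $S$ from Proposition \ref{conc}(d).

Let $Z$ consist of $g_\infty$ and this subsequence. The infimum of the cost over the states of $g_k$ is $e_k+\lambda\delta_k+P(g_\infty)$. These numbers are strictly larger than $e+P(g_\infty)$ and converge to it. The infimum for $g_\infty$ is $e_\infty+P(g_\infty)$, which is also strictly larger. So there is no solution.
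\end{proof}

Finally, we exclude the trivial state. Assume (K2) and (Z1)--(Z5), and let $\Om$ be Lipschitz. Define
\[
J_g(u):=\tfrac12[u]^2-\int_\Om G(x,u)\,dx,\qquad c(g):=\inf_\pi\max_{[0,1]}J_g\circ\pi,
\]
where $\pi$ runs over the continuous paths in $X_0$ with $\pi(0)=0$ and $J_g(\pi(1))<0$. Servadei and Valdinoci \cite{SV} show that under these hypotheses the $C^1$ functional $J_g$ satisfies the Palais--Smale condition, has a positive infimum on all small spheres about $0$, and is unbounded below. By the Mountain Pass Theorem, $c(g)$ is a positive critical value. Hence every $g\in Z$ occurs in both of the sets
\[
\A_*:=\{(u,g)\in\A(Z)\mid u\ne0\},\qquad\A_{\rm mp}:=\{(u,g)\in\A_*\mid J_g(u)\le c(g)\}.
\]

\begin{theorem}[Nontrivial states]\label{nontrivial}
Let $\Om$ be Lipschitz, let $K$ satisfy \textup{(K1)} and \textup{(K2)}, and let $Z\neq\emptyset$ satisfy \textup{(Z1)--(Z5)}. Then $I_X$ attains its minimum on $\A_*$ and on $\A_{\rm mp}$. The cost $I_p$, $1<p<\infty$, attains its minimum on $\A_*$ if $p>p_0$, and on $\A_{\rm mp}$ for every $p$.
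\end{theorem}

\begin{proof}
By (Z4) and (Z5), $G(x,t)\ge c|t|^\mu-C$ uniformly on $Z$. Evaluating $J_g$ along one fixed ray shows that $\sup_Zc(g)<\infty$. For every state, testing with $u$ gives $(\frac12-\frac1\mu)[u]^2\le J_g(u)+C$. So the states in $\A_{\rm mp}$ are bounded in $X_0$. On $\A_*$, minimizing sequences are bounded in $X_0$ by the form of $I_X$ or by \eqref{apriori}.

In each case, Lemmas \ref{controls} and \ref{closed} give a minimizing sequence with $u_k\wk u$, $g_k\wk g$ and $(u,g)\in\A(Z)$. The cost of $(u,g)$ is at most the infimum. It remains to check the extra constraints.

For each $\ep>0$ we have $|g_k|\le\ep|t|+C_\ep|t|^{q-1}$ uniformly in $k$. Hence $c\|u_k\|_q^2\le[u_k]^2\le C\|u_k\|_q^q$, and $\|u_k\|_q$ is bounded away from $0$. Since $u_k\to u$ in $L^q$, we get $u\ne0$.

If $v_k\to v$ in $L^q$, then Lemma \ref{controls}(c) and dominated convergence give
\[
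\int_\Om G_k(x,v_k)\,dx=\int_0^1\!\!\int_\Om g_k(x,\tau v_k)v_k\,dx\,d\tau\longrightarrow\int_\Om G(x,v)\,dx .
\]
So $J_g(u)\le\liminf J_{g_k}(u_k)$, and $J_{g_k}\to J_g$ uniformly on compact subsets of $X_0$. Each path allowed for $g$ is therefore allowed for $g_k$ when $k$ is large, and $\limsup c(g_k)\le c(g)$. Thus the constraint $J_{g_k}(u_k)\le c(g_k)$ passes to the limit.
\end{proof}

\subsection{Discussion}
Theorem \ref{main} and Lemma \ref{consistent} show that \cite[Theorem 4.1]{S} becomes true once $Z_{\rm ad}$ is replaced by its closure. For the cost of \cite[Remark 4.6]{S}, which is $\frac12I_2$ with $\lambda=2$, Theorem \ref{Lp} reads as follows.

\begin{corollary}[Tracking in $L^2$]
Let $K(z)=|z|^{-n-2s}$ with $n>2s$, let $\Om$ be Lipschitz, and let $2<q<2^*_s$. The cost
\[
\frac12\|u-\ud\|_2^2+\int_\Om|g(x,S(x))|\,dx
\]
attains its minimum on $\A(Z)$ for all $\ud\in L^2(\Om)$, all $S\in L^{q-1}(\Om)$ and all nonempty $Z$ satisfying \textup{(Z1)--(Z5)} if and only if
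\[
q<2+\frac{4s}n,\qquad\text{or}\qquad q=2+\frac{4s}n\ \text{ and }\ n>4s .
\]
\end{corollary}

The counterexamples behind this corollary are closed subsets of $Z_{\rm ad}$, for suitable constants in its definition. So the $W^{1,r}$ bounds do not improve the range. We close with three remarks on scope.

\begin{remark}
The controls used for integrable kernels in Theorem \ref{main} oscillate in $x$. We do not claim that $K\notin L^1$ is necessary when only control sets with uniform $W^{1,r}$ bounds are allowed.
\end{remark}

\begin{remark}
Theorem \ref{Lp}(b) is proved only for the fractional kernel. It cannot hold for every kernel satisfying \textup{(K2)}, since such a kernel may also satisfy \textup{(K2)} with a larger $s$.
\end{remark}

\begin{remark}
Theorem \ref{main} does not assert that the optimal state is nonzero, and in its generality a control may have no nonzero state. That conclusion is obtained in Theorem \ref{nontrivial}, under the additional hypotheses stated there.
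\end{remark}

\begin{thebibliography}{99}
\bibitem{AW} H. Antil and M. Warma, Optimal control of fractional semilinear PDEs, arXiv:1712.04336.
\bibitem{Av} P. Aviles, On isolated singularities in some nonlinear partial differential equations, Indiana Univ. Math. J. 32 (1983).
\bibitem{BGDM} L. Boccardo, D. Giachetti, J. I. Diaz and F. Murat, Existence and regularity of renormalized solutions for some elliptic problems involving derivatives of nonlinear terms, J. Differential Equations 106 (1993).
\bibitem{BB} K. Bogdan, T. Byczkowski, T. Kulczycki, M. Ryznar, R. Song and Z. Vondra\v cek, \emph{Potential Analysis of Stable Processes and its Extensions}, Lecture Notes in Math. 1980, Springer, 2009.
\bibitem{BC} J. F. Bonnans and E. Casas, Optimal control of semilinear multistate systems with state constraints, SIAM J. Control Optim. 27 (1989).
\bibitem{Bo} D. Bors, Application of Mountain Pass Theorem to superlinear equations with fractional Laplacian controlled by distributed parameters and boundary data, Discrete Contin. Dyn. Syst. B 23, 29--43; arXiv:1408.0618.
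\bibitem{BK} H. Brezis and T. Kato, Remarks on the Schr\"odinger operator with singular complex potentials, J. Math. Pures Appl. 58 (1979).
\bibitem{CKP} E. Casas, O. Kavian and J.-P. Puel, Optimal control of an ill-posed elliptic semilinear equation with an exponential non linearity, ESAIM Control Optim. Calc. Var. 3 (1998), 361--380.
\bibitem{CK} C. Christof and J. Kowalczyk, On the identification and optimization of nonsmooth superposition operators in semilinear elliptic PDEs, arXiv:2306.05185.
\bibitem{CS} J. Cueto and J. M. Siktar, Localization for nonlocal gradient-based optimal control problems, arXiv:2605.09220.
\bibitem{DPV} E. Di Nezza, G. Palatucci and E. Valdinoci, Hitchhiker's guide to the fractional Sobolev spaces, Bull. Sci. Math. 136 (2012), 521--573.
\bibitem{JW} S. Jarohs and T. Weth, Local compactness and nonvanishing for weakly singular nonlocal quadratic forms, arXiv:1811.12850.
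\bibitem{La} N. S. Landkof, \emph{Foundations of Modern Potential Theory}, Springer, 1972.
\bibitem{Li} J.-L. Lions, \emph{Control of Distributed Singular Systems}, Gauthier-Villars, 1985.
\bibitem{Mu} F. Murat, Contre-exemples pour divers probl\`emes o\`u le contr\^ole intervient dans les coefficients, Ann. Mat. Pura Appl. 112 (1977).
\bibitem{NS} W.-M. Ni and P. Sacks, Singular behavior in nonlinear parabolic equations, Trans. Amer. Math. Soc. 287 (1985).
\bibitem{OS} E. Ot\'arola and A. J. Salgado, A pointwise tracking optimal control problem for a fractional, semilinear PDE, arXiv:2604.14940.
\bibitem{QS} P. Quittner and Ph. Souplet, \emph{Superlinear Parabolic Problems}, Birkh\"auser, 2007.
\bibitem{SV} R. Servadei and E. Valdinoci, Mountain pass solutions for non-local elliptic operators, J. Math. Anal. Appl. 389 (2012), 887--898.
\bibitem{S} J. M. Siktar, Existence of solutions for fractional optimal control problems with superlinear-subcritical controls, arXiv:2408.09586.
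\bibitem{S2} J. M. Siktar, On convergence of solutions to nonlocal optimal control problems with quasi-minimization constraints, arXiv:2607.21822.
\bibitem{Va} N. Th. Varopoulos, Hardy--Littlewood theory for semigroups, J. Funct. Anal. 63 (1985).
\bibitem{V} B. Vexler, Optimal control of nonmonotone semilinear elliptic equations with possibly singular linearizations, arXiv:2611.36641.
\end{thebibliography}

\end{document}
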